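# ON THE ROBUSTNESS OF NONPARAMETRIC FRONTIER ESTIMATORS: A DIRECT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Daouia and Ruiz-Gazen (2006) studied the qualitative robustness of the order-α and order-m frontier estimators by means of Hampel's theorem. We give a short direct proof that uses no general robustness theorem. It generates all samples from one sequence of uniform variables and treats the population as a sample of infinite size. The input level $x$ must be a continuity point of the input distribution function, at which that function is positive. The order-α estimator is then qualitatively robust if the conditional quantile function is continuous at α. The order-m estimator is qualitatively robust if outputs are truncated at a fixed level, or if the model and its perturbations obey a common output bound. We show that the order-m statement is false for unrestricted perturbations. We also rederive the gross-error sensitivities, with the corresponding correction.

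*Key words and phrases:* Coupling, gross-error sensitivity, influence function, partial frontier, Prohorov distance, qualitative robustness.

## 1. Introduction

Consider a random vector $(X,Y)\in\mathbb R_+^2$ with distribution function (df) $F$ and support $\Psi$, and write $F_X$ for the df of $X$. Throughout, $x$ is a fixed level with $F_X(x)>0$. Given $X\le x$, the variable $Y$ has df $F(y|x)=F(x,y)/F_X(x)$, whose right endpoint we denote by $\varphi(x)$.

In productivity analysis $X$ is an input, $Y$ is an output, and $\varphi$ is the production frontier. Its classical estimators, due to Farrell (1957) and to Deprins, Simar and Tulkens (1984), envelop the whole sample, so one aberrant firm can displace them. This led Cazals, Florens and Simar (2002) and Aragon, Daouia and Thomas-Agnan (2005), respectively, to the partial frontiers

$$\varphi_m(x)=\int_0^\infty\big(1-[F(y|x)]^m\big)\,dy,\qquad q_\alpha(x)=\inf\{y\ge0\mid F(y|x)\ge\alpha\},$$

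where $m\ge1$ and $0<\alpha<1$. Replacing $F$ by the empirical df $\widehat F_n$ of $n$ independent observations gives the estimators $\widehat\varphi_{m,n}(x)$ and $\widehat q_{\alpha,n}(x)$.

The robustness notions below come from Hampel (1971). The Prohorov distance $\pi(P,Q)$ is the infimum of the $\varepsilon>0$ such that $P(B)\le Q(B^\varepsilon)+\varepsilon$ for all Borel sets $B$, where $B^\varepsilon$ is the $\varepsilon$-neighborhood of $B$. Let $\theta$ be a functional, and let $\mathcal L_n(G)$ be the law of its plug-in estimator under $n$ independent observations from $G$. The sequence of estimators is *qualitatively robust* at $F$ if

$$\sup_{n\ge1}\ \pi\big(\mathcal L_n(G),\mathcal L_n(F)\big)\to0\quad\text{as }\pi(G,F)\to0. \tag{1.1}$$

It is *continuous* at $F$ if the oscillation of $\theta$ over the empirical dfs of at least $n_0$ points within distance $\delta$ of $F$ tends to zero as $\delta\to0$ and $n_0\to\infty$. This clearly holds when $\theta$ itself is continuous at $F$. Both notions can be taken relative to a class of dfs, by admitting only perturbations from that class.

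The main results of Daouia and Ruiz-Gazen (2006), hereafter DR, assert these two properties for both estimators. Their argument has three parts: continuity of the functional, almost everywhere continuity of the estimator as a function of $n$ observations, and Hampel's Theorem 1a, which supplies the uniformity in $n$. We compare with the outline in their article, not having consulted the technical report that holds the details. Later versions of Hampel's theorem are given by Huber (1981), Cuevas (1988), Mizera (2010) and Zähle (2016). The usual proofs rest on a law of large numbers for empirical measures that is uniform in the underlying distribution, with a separate argument for small samples when these are covered.

We replace all three parts by one convergence argument. The estimators see the data only through the nested events $\{X\le x,Y\le y\}$, so a single uniform sample serves for every $G$. Uniformity in $n$ then comes from the compactness of $\{1,2,\dots,\infty\}$. We use two textbook facts, besides elementary integration theory.

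- The empirical df of independent uniform variables converges uniformly to the uniform df, almost surely (Glivenko–Cantelli).
- If $\pi(G_k,F)\to0$, then the $G_k$-probability of a Borel set with $F$-null boundary tends to its $F$-probability (Billingsley (1999, Theorems 2.1 and 6.8)).

The ingredients are classical. For the representation of an empirical df through uniform variables, see Shorack and Wellner (1986). The passage from dfs to quantiles follows the familiar argument in van der Vaart (1998, Lemma 21.2). Robustness formulated along sample paths appears in Boente, Fraiman and Yohai (1987).

The order-m theorem of DR needs a qualification. It is true on the sample space $\Psi$, where they apply Hampel's theorem, and for the truncated integral in their formula (2.1). We prove both versions. It is false for arbitrary perturbations on $\mathbb R_+^2$. This agrees with the finding of Daouia and Gijbels (2011) that one observation can break the estimator down. Restricting the perturbations is a known remedy for functionals of this type; see Krätschmer, Schied and Zähle (2014) and Zähle (2016).

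Section 2 proves the robustness theorems. Section 3 treats influence functions, and Section 4 gives counterexamples.

## 2. Continuity and Qualitative Robustness

For a df $G$ on $\mathbb R^2$, put $G(y|x)=G(x,y)/G(x,\infty)$, with the convention $0/0=1$. For $0<\nu\le\infty$, define

$$T^{\alpha,x}(G)=\inf\{y\ge0\mid G(y|x)\ge\alpha\},\qquad S^{m,x}_\nu(G)=\int_0^\nu\big(1-[G(y|x)]^m\big)\,dy,$$

and write $S^{m,x}=S^{m,x}_\infty$. Thus $\widehat q_{\alpha,n}(x)=T^{\alpha,x}(\widehat F_n)$ and $\widehat\varphi_{m,n}(x)=S^{m,x}(\widehat F_n)$. The convention sets both estimators to zero when no input is at most $x$. Any other constant would do equally well in the proofs of this section.

We keep the labels of DR for the two conditions that we need.

**H1.** $F_X(x)>0$, and $x$ is not an atom of $X$.

**H3.** The map $\beta\mapsto q_\beta(x)$ is continuous at $\alpha$.

Their monotonicity condition H2 is not required. Condition H3 enters only through its consequence

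$$F(y|x)>\alpha\quad\text{for all } y>q_\alpha(x). \tag{2.1}$$

To see this, choose $\beta>\alpha$ with $q_\beta(x)<y$; then $F(y|x)\ge\beta$.

**Theorem 2.0.1.** *Under H1 and H3, the functional $T^{\alpha,x}$ is continuous at $F$ for the Prohorov distance, and $\{\widehat q_{\alpha,n}(x)\}$ is continuous and qualitatively robust at $F$. The perturbations may be arbitrary dfs on $\mathbb R^2$.*

**Proof.** *Step 1: one sample for all distributions.* Let $u_1,u_2,\dots$ be independent and uniform on $(0,1)$. Let $U_n$ be the empirical df of $u_1,\dots,u_n$, and let $U_\infty(t)=t$. For $1\le n\le\infty$ and $y\ge0$, set

$$C_n^G(y)=\frac{U_n(G(x,y))}{U_n(G(x,\infty))},\qquad T_n(G)=\inf\{y\ge0\mid C_n^G(y)\ge\alpha\}.$$

Then $C_\infty^G=G(\cdot|x)$ and $T_\infty(G)=T^{\alpha,x}(G)$.

For finite $n$, the process $C_n^G$ has the law of the empirical conditional df of $n$ observations from $G$. Indeed, if $(X',Y')$ has df $G$, the events $\{X'\le x,Y'\le y\}$ and $\{u_1\le G(x,y)\}$ both increase with $y\in[0,\infty]$ and have equal probabilities. Their indicator processes therefore have the same finite-dimensional laws, and so do sums of $n$ independent copies. Since the paths are nondecreasing and right-continuous, $T_n(G)$ has the law $\mathcal L_n(G)$ of the estimator.

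*Step 2: the conditional dfs converge.* Choose a countable dense set $D\subset\mathbb R_+$ containing no atom of $Y$. With probability one, $U_n\to U_\infty$ uniformly and no $u_i$ equals any of the numbers $F(x,y)$, $y\in D\cup\{\infty\}$. Fix such an outcome.

Let $\pi(G_k,F)\to0$, and let $n_k\to n$ in $\{1,2,\dots,\infty\}$. By H1 and the choice of $D$, we have $G_k(x,y)\to F(x,y)$ for $y\in D\cup\{\infty\}$. If $n<\infty$, then eventually $n_k=n$, and the step function $U_n$ is constant near each of these limits. If $n=\infty$, then $U_{n_k}\to U_\infty$ uniformly, and the limiting denominator $F_X(x)$ is positive. Hence, for each $y\in D$,

$$C_{n_k}^{G_k}(y)\to C_n^F(y),\quad\text{with equality for large $k$ if } n<\infty. \tag{2.2}$$

*Step 3: the quantiles converge.* The number $t=T_n(F)$ is finite, because no $u_i$ equals $F(x,\infty)$ and so $C_n^F(y)\to1$ as $y\to\infty$. Let $y\in D$.

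If $y<t$, then $C_n^F(y)<\alpha$, so eventually $C_{n_k}^{G_k}(y)<\alpha$ and $T_{n_k}(G_k)\ge y$.

If $y>t$, then $C_n^F(y)\ge\alpha$, and the inequality is strict for $n=\infty$ by (2.1). In both cases of (2.2), eventually $C_{n_k}^{G_k}(y)\ge\alpha$ and $T_{n_k}(G_k)\le y$.

As $D$ is dense and all the quantiles are nonnegative,

$$T_{n_k}(G_k)\to T_n(F). \tag{2.3}$$

*Step 4: uniformity in $n$.* For the fixed outcome, we claim that

$$\sup_{1\le n\le\infty}|T_n(G_k)-T_n(F)|\to0. \tag{2.4}$$

If not, then along a subsequence there are indices $n_k$ for which $|T_{n_k}(G_k)-T_{n_k}(F)|$ stays away from zero. By compactness we may suppose that $n_k\to n\le\infty$. Apply (2.3) to $G_k$ and to the constant sequence $F$. Both terms tend to the finite number $T_n(F)$, a contradiction.

The term $n=\infty$ in (2.4) gives the continuity of $T^{\alpha,x}$, and hence that of the sequence of estimators. Moreover, (2.4) holds almost surely, and so in probability. Given $\varepsilon>0$, for all large $k$ we therefore have

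$$P\big(T_n(G_k)\in B\big)\le P\big(T_n(F)\in B^\varepsilon\big)+\varepsilon$$

for every $n$ and every Borel set $B$. Since $\{G_k\}$ was arbitrary, this is (1.1). ∎

For the order-m frontier, DR assume the following bound.

**K1.** $F_X(x)>0$ and $\varphi(x)<\nu$ for some finite constant $\nu$.

They also assume that $F_X$ is continuous near $x$ (K2) and that $F$ is continuous on $\{x\}\times\mathbb R$ (K3). We replace K2 and K3 by the weaker condition H1.

Let $\mathcal G_\nu$ be the class of dfs that give no mass to $(-\infty,x]\times(\nu,\infty)$. In the model of DR, the upper boundary of $\Psi$ is the graph of the nondecreasing function $\varphi$. Under K1, the class $\mathcal G_\nu$ then contains every distribution on $\Psi$.

**Theorem 2.0.2.** *Assume H1.*

1. *For each finite $\nu$, the functional $S_\nu^{m,x}$ is continuous at $F$, and $\{S_\nu^{m,x}(\widehat F_n)\}$ is continuous and qualitatively robust at $F$. The perturbations may be arbitrary dfs on $\mathbb R^2$.*
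2. *If K1 also holds, then $S^{m,x}$ and $\{\widehat\varphi_{m,n}(x)\}$ have the same properties relative to $\mathcal G_\nu$.*

**Proof.** Replace $T_n(G)$ in the preceding proof by $\int_0^\nu(1-[C_n^G(y)]^m)\,dy$. Steps 1 and 2 did not use H3 and are unchanged. Nondecreasing functions that converge on a dense set converge at every interior continuity point of the limit, so the convergence in (2.2) holds for almost every $y$. Bounded convergence on $[0,\nu]$ gives (2.3), and Step 4 proves part 1.

For part 2, note that $S^{m,x}=S^{m,x}_\nu$ on $\mathcal G_\nu$. This class contains $F$ and, almost surely, the empirical dfs of samples from any of its members. ∎

The restriction to $\mathcal G_\nu$ cannot simply be omitted; see Example 1.

## 3. Quantitative Robustness: Influence Functions

Let $\Delta_{(x_0,y_0)}$ be the df of the unit mass at $(x_0,y_0)\in\mathbb R_+^2$, and put $F_\lambda=(1-\lambda)F+\lambda\Delta_{(x_0,y_0)}$. The influence function $IF((x_0,y_0);\theta,F)$ is the right derivative of $\theta(F_\lambda)$ at $\lambda=0$ (Hampel (1974)). Its supremum norm is the gross-error sensitivity $\gamma^*(\theta,F)$, and its Lipschitz constant is the local-shift sensitivity. The formulas below are essentially those of Aragon, Daouia and Thomas-Agnan (2005) and DR. We derive them directly, without H1.

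Write $p=F_X(x)$ and $C=F(\cdot|x)$. If $x_0>x$, the contamination leaves $C$ unchanged, and all the influence functions vanish. If $x_0\le x$, it changes $C$ into

$$C_w(y)=(1-w)C(y)+w\,1(y_0\le y),\qquad w=\frac{\lambda}{(1-\lambda)p+\lambda}\sim\frac\lambda p .$$

So it suffices to differentiate in $w$ and divide by $p$.

We begin with the order-m frontier. Suppose that $\varphi_m(x)<\infty$, so that $1-C$ is integrable on $\mathbb R_+$. The quotient $|C_w^m-C^m|/w$ is bounded by the integrable function $m|C-1(y_0\le\cdot)|$. For $0<\nu\le\infty$, dominated convergence gives

$$IF((x_0,y_0);S^{m,x}_\nu,F)=\frac mp\,1(x_0\le x)\int_0^\nu C^{m-1}(y)\,[C(y)-1(y_0\le y)]\,dy. \tag{3.1}$$

The integral is nondecreasing in $y_0$. Taking $y_0=0$ and letting $y_0\to\infty$, we get

$$\gamma^*(S^{m,x}_\nu,F)=\frac mp\max\Big\{\int_0^\nu C^{m-1}(1-C)\,dy,\ \int_0^\nu C^m\,dy\Big\}. \tag{3.2}$$

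For $\nu=\infty$ this is infinite, since $C(y)\to1$. For the constant $\nu$ of K1, the maximum lies between $\nu-\varphi(x)$ and $\nu$.

For the quantile frontier, put $q=q_\alpha(x)$ and assume the following.

**H3′.** $C$ has a derivative $f=f(q|x)>0$ at $q$.

Continuity at $q$ forces $C(q)=\alpha$ and $q>0$. For $y_0\ne q$ and any fixed real $s$,

$$C_w(q+sw)=\alpha+w\,[\,fs-\alpha+1(y_0<q)\,]+o(w).$$

The bracket changes sign at $s_0=[\alpha-1(y_0<q)]/f$. For small $w$, the α-quantile of $C_w$ is thus at most $q+sw$ if $s>s_0$, and at least $q+sw$ if $s<s_0$. It therefore equals $q+s_0w+o(w)$, which gives

$$IF((x_0,y_0);T^{\alpha,x},F)=1(x_0\le x)\,\frac{\alpha-1(y_0<q)}{pf},\qquad y_0\ne q. \tag{3.3}$$

For $y_0=q$, the quantile does not move and the influence is zero. Since $q>0$, both values of the numerator in (3.3) occur.

Now suppose that $0<\varphi(x)<\infty$, and that $C$ has a continuous positive derivative on $[0,\varphi(x)]$, one-sided at the endpoints. For α near one, $q_\alpha(x)$ lies inside this interval, so H3′ holds, and $q_\alpha(x)\to\varphi(x)$ as $\alpha\nearrow1$.

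Finally, (3.1) and (3.3) jump across the line $x_0=x$ wherever they are nonzero on it, so they are not Lipschitz. These computations prove the following theorem.

**Theorem 3.0.3.** *Let $F_X(x)>0$.*

1. *If $\varphi_m(x)<\infty$, then $\gamma^*(S^{m,x},F)=\infty$, whether or not K1 holds. Under K1, the truncated functional satisfies*
$$\frac{m(\nu-\varphi(x))}{F_X(x)}\le\gamma^*(S_\nu^{m,x},F)\le\frac{m\nu}{F_X(x)},$$
*so its sensitivity is finite for each $m$ and tends to infinity with $m$.*
2. *Under H3′,*
$$\gamma^*(T^{\alpha,x},F)=\frac{\max(\alpha,1-\alpha)}{f(q_\alpha(x)|x)\,F_X(x)}.$$
*If $0<\varphi(x)<\infty$ and $F(\cdot|x)$ has a continuous positive derivative on $[0,\varphi(x)]$, this tends to $1/[f(\varphi(x)|x)F_X(x)]$ as $\alpha\nearrow1$.*

*In each of these cases the local-shift sensitivity is infinite.*

The finite sensitivity that DR obtain under K1 is that of $S^{m,x}_\nu$. It is also the sensitivity of $S^{m,x}$ to contamination with $y_0\le\nu$, because the two functionals agree on $\mathcal G_\nu$ and (3.1) does not vary with $y_0\ge\nu$. With this reading, their Theorem 3.0.4 follows on substituting sequences $m(n)\to\infty$ and $\alpha(n)\to1$.

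## 4. Illustration

### 4.1. Example 1

Take any $F$ that satisfies K1. For instance, the uniform law on the triangle with vertices $(0,0)$, $(1,0)$, $(1,1)$ satisfies all of K1–K3 with $x=1/2$ and $\nu=1$. We show that, against arbitrary perturbations on $\mathbb R_+^2$, the sequence $\{\widehat\varphi_{m,n}(x)\}$ is neither qualitatively robust nor continuous at $F$.

If a df $H$ puts mass $a$ at $(x,M)$, then $1-[H(y|x)]^m\ge1-H(y|x)\ge a$ for $y<M$. Hence

$$S^{m,x}(H)\ge aM. \tag{4.1}$$

Given $0<\delta<1$, let $G=(1-\delta)F+\delta\Delta_{(x,M)}$ with $M=(\nu+2)/\delta$, so that $\pi(F,G)\le\delta$. Under $F$, the estimator is at most $\nu$ almost surely. Under $G$, its lower limit is at least $\nu+2$ almost surely, by (4.1) and the law of large numbers. Thus $\pi(\mathcal L_n(G),\mathcal L_n(F))\to1$ for every $\delta$, and (1.1) fails.

Next, move one point of a sample from $F$ to $(x,n(\nu+2))$. The original and modified empirical dfs both converge weakly to $F$ almost surely. By (4.1), the two estimates differ by at least 2, so continuity fails as well.

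The step of DR that does not hold is the claim that the bound in K1 passes to all dfs close to $F$. An arbitrarily small mass can move the endpoint of a distribution arbitrarily far.

### 4.2. Example 2

Condition H3 is necessary for the continuity of $T^{\alpha,x}$. Quantile functions are left-continuous, so if H3 fails, then $q'=\lim_{\beta\searrow\alpha}q_\beta(x)$ exceeds $q_\alpha(x)$. For $y<q'$ we have $F(y|x)\le\alpha$, and any contamination at $(x,q')$ makes this inequality strict. Hence $T^{\alpha,x}(F_\lambda)\ge q'$ for every $0<\lambda<1$, although $\pi(F_\lambda,F)\le\lambda$.

## 5. Concluding remarks

Both robustness theorems follow from the elementary limit (2.2), and their proofs differ only in Step 3. The argument needs no Hampel-type theorem, no law of large numbers over Prohorov neighborhoods, and no study of the estimators as functions on $\mathbb R^{2n}$. It also removes conditions H2 and K3. Its conclusion (2.4) is stronger than (1.1): under the coupling, the whole sequence of estimates is almost surely stable, uniformly in $n$.

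The method depends on the events $\{X\le x,Y\le y\}$ being nested, so it does not reprove Hampel's theorem in general. It does apply unchanged to a vector of inputs, provided that the orthant below $x$ has positive probability and a null boundary under the law of $X$.
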